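# The sharp numerical rank of parabolic stochastic Riccati equations with few outputs and subcritical noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large deterministic Riccati equations can be solved because their solutions are close to matrices of low rank. We determine how much of this survives multiplicative noise. Consider a discretized second-order parabolic problem in $d$ space dimensions, with fixed numbers of outputs and noises, bounded noise, input and output operators, and a uniformly bounded solution. Independently of the mesh, the numerical rank of the solution at tolerance $\varepsilon$ is at most
$$\exp\sqrt{(d+o(1))\log(1/\varepsilon)\log\log(1/\varepsilon)}.$$
The noise matrices may have full rank, and no commutation or smoothness is assumed. The constant $d$ is attained by heat equations on the torus with one multiplicative noise. Under a uniform closed-loop stability bound, an explicit Galerkin method achieves the same rank. The results extend to unbounded noise whose order is less than half that of the drift, and they fail at one half. For discrete-time equations we obtain an exact extremal inequality for the singular values.

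## 1 Introduction

Linear-quadratic control of a linear system with $r-1$ multiplicative noises leads to a stochastic discrete-time algebraic Riccati equation (SDARE)
$$X=\sum_{i=0}^{r-1}A_i^TXA_i+Q-\Big(\sum_{i=0}^{r-1}A_i^TXB_i+L\Big)\Big(\sum_{i=0}^{r-1}B_i^TXB_i+R\Big)^{-1}\Big(\sum_{i=0}^{r-1}A_i^TXB_i+L\Big)^T\tag{1.1}$$
or to a stochastic continuous-time algebraic Riccati equation (SCARE)
$$A_0^TX+XA_0+\sum_{i=1}^{r-1}A_i^TXA_i+Q-L_XR_X^{-1}L_X^T=0,\tag{1.2}$$
where
$$L_X=XB_0+\sum_{i=1}^{r-1}A_i^TXB_i+L,\qquad R_X=R+\sum_{i=1}^{r-1}B_i^TXB_i .$$
Here $A_i\in\mathbb R^{n\times n}$, $B_i\in\mathbb R^{n\times m}$, $R\succ0$ and $\begin{bmatrix}Q&L\\L^T&R\end{bmatrix}\succeq0$. The rank of $Q$ is at most $l\ge1$, the number of outputs. The deterministic equations correspond to $r=1$. The generalized Lyapunov equations correspond to $B_i=0$ and $L=0$.

For large $n$, one usually looks for a low-rank approximation of $X$. In the deterministic case this is well justified. For stable parabolic systems the $k$th singular value of $X$ is $O(e^{-c\sqrt k})$, uniformly in the mesh, so rank $O(\log^2(1/\varepsilon))$ gives accuracy $\varepsilon$. See [7, 14], and [15] for the underlying ADI argument.

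Guo and Liang [8] showed that (1.1) and (1.2) become deterministic in form when matrix products are read as semi-tensor products. Their Toeplitz formula gives the $t$th fixed point iterate in factored form, but the factor has $l(r^t-1)/(r-1)$ rows. They identified the growth of dimensions as the obstacle to computation; see also [11]. Later they proposed a low-rank method for SCAREs [9]. How far the growth can be removed by compression is a question about $X$ itself, and its answer limits every low-rank method.

The closest earlier results concern linear equations. Benner and Breiten [2] treat noise matrices of low rank. Jarlebring, Mele, Palitta and Ringh [12] exploit commutators of low rank. Without such structure, Kressner and Uschmajew [13] balance the rank growth of an iteration against its linear convergence. This gives algebraic decay, with an exponent that depends on the conditioning. We know of no earlier superalgebraic bound for unstructured noise, and of no matching lower bound.

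In this paper we find the worst-case decay for parabolic SCAREs. Suppose that the eigenvalues of the symmetric part of the drift grow in magnitude at least like $j^\beta$, and that the noise has order $\gamma<1/2$ relative to the drift. Under the uniform bounds (P1)–(P3) of Section 3,
$$\sigma_k(X)\le\exp\left(-\Big(\frac{\beta(1-2\gamma)}4-o(1)\Big)\frac{\log^2k}{\log\log k}\right).\tag{1.3}$$
The estimate is uniform in $n$ and $m$. The noise need not be small, and the open loop need not be stable. We prove three further statements.

- If the closed loop is uniformly stable, a Galerkin method built from ADI steps and coarse spaces converges at the rate (1.3).
- For $\beta=2/d$, the constant in (1.3) is optimal, already for the heat equation on the $d$-dimensional torus with one noise and one output. A Baire-generic continuous noise coefficient attains it along a subsequence.
- For $\gamma=1/2$, no uniform superalgebraic bound exists.

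So in this class the stochastic equation needs rank $\varepsilon^{-o(1)}$, but the polylogarithmic rank of the deterministic equation is in general lost.

Like [13], the upper bound trades rank for accuracy step by step. The new point is that each step can afford a coarse space about as large as the current rank, so the contraction factor improves at every step. The lower bound uses the time integral in the Lyapunov operator as a bank of spectral filters.

Notations and standard facts come next. Section 2 treats SDAREs, where the mechanism is simplest. Section 3 contains the main results on SCAREs, and Section 4 gives concluding remarks.

### 1.1 Notations

The norm $\|\cdot\|$ is the Euclidean norm or its induced norm. We write $Y^T$, $Y^H$ and $\mathcal R(Y)$ for the transpose, conjugate transpose and range of $Y$. The singular values are $\sigma_1(Y)\ge\sigma_2(Y)\ge\cdots$, extended by zeros. The numerical rank $\operatorname{rank}_\varepsilon(Y)$ is the number of singular values larger than $\varepsilon$. It is the least rank of a matrix within distance $\varepsilon$ of $Y$. The orthogonal projection onto a subspace $V$ is $P_V$. Logarithms are natural unless a base is shown.

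### 1.2 Standard facts

- **(F1)** If $0\preceq X\preceq Y+Q$ with $Y,Q\succeq0$ and $\operatorname{rank}Q\le l$, then $\sigma_{l+j}(X)\le\sigma_j(Y)$. For any matrices $U,V$ that can be multiplied, $\prod_{j\le k}\sigma_j(UV)\le\prod_{j\le k}\sigma_j(U)\sigma_j(V)$. These are the inequalities of Weyl and Horn [10].
- **(F2)** If $S\succ0$ and $0\le\gamma\le1/2$, then $\|ES^\gamma\|\le\|E\|^{1-2\gamma}\|ES^{1/2}\|^{2\gamma}$. This is Hölder's inequality in an eigenbasis of $S$.
- **(F3)** If a rational function $f$ has no pole in the numerical range of $G$, then $\|f(G)\|$ is at most $1+\sqrt2$ times the maximum of $|f|$ on that range [4].
- **(F4)** An operator $H\mapsto M_0^TH+HM_0+\sum_{i\ge1}M_i^THM_i$ on symmetric matrices generates a semigroup that preserves positive semi-definiteness. The largest real part of its eigenvalues is itself an eigenvalue [5].

## 2 SDARE

Let $\alpha_1\ge\alpha_2\ge\cdots>0$, and assume that
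$$\sigma_j\Big(\sum_{i=0}^{r-1}A_i^TA_i\Big)\le\alpha_j\qquad(j\ge1).\tag{2.1}$$
Define
$$\mu_1=\dots=\mu_l=1,\qquad \mu_{l+j}=\alpha_j\,\mu_{\lceil j/r\rceil}\quad(j\ge1).$$

**Theorem 2.1 (Singular values for SDAREs).**

1. Under (2.1), every solution $X\succeq0$ of (1.1) satisfies
$$\prod_{j\le k}\sigma_j(X)\le\|X\|^k\prod_{j\le k}\mu_j\qquad(k\ge1).$$
2. If $\alpha_1\le1$, then for every $n\ge l$ there is an SDARE satisfying (2.1) whose stabilizing solution has singular values $\mu_1,\dots,\mu_n$.
3. If $r\ge2$ and $\alpha_j=Kj^{-\tau}$ with $\tau>0$, then
$$\sigma_k(X)\le\|X\|\exp\Big(-\frac{\tau\log^2k}{2\log r}+O(\log k)\Big),$$
with a constant depending only on $K,\tau,r,l$. The coefficient $\tau/(2\log r)$ is optimal.

*Proof.* We start with item 1. We may assume $X\ne0$. Let $A$ be the matrix obtained by stacking $A_0,\dots,A_{r-1}$. The subtracted term in (1.1) is positive semi-definite, so $X\preceq A^T(I_r\otimes X)A+Q$. Put $x_j=\sigma_j(X)/\|X\|$ and $\pi_k=x_1\cdots x_k$. By (F1),
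$$\pi_{l+k}\le\prod_{j\le k}\alpha_j\prod_{j\le k}x_{\lceil j/r\rceil}.$$
If $k=rp+s$ with $0\le s<r$, the last product equals $\pi_p^{\,r-s}\pi_{p+1}^{\,s}$. It involves only indices smaller than $l+k$. The products of the $\mu_j$ satisfy the same recursion with equality, so item 1 follows by induction.

For item 2, take $B_i=0$, $L=0$ and $Q=\operatorname{diag}(I_l,0)$. Let $A_i$ send the $(l+j)$th unit vector to $\sqrt{\alpha_j}$ times the $\lceil j/r\rceil$th one whenever $j\equiv i\pmod r$. Let it annihilate all other unit vectors. Then
$$\sum_iA_i^TA_i=\operatorname{diag}(0_l,\alpha_1,\dots,\alpha_{n-l}),$$
and $X=\operatorname{diag}(\mu_1,\dots,\mu_n)$ solves (1.1). It is stabilizing because all $A_i$ are strictly upper triangular. The $\mu_j$ are nonincreasing by induction.

For item 3, iterate the map $k\mapsto\lceil(k-l)/r\rceil$. The $t$th iterate is $kr^{-t}+O(1)$, and the orbit enters $\{1,\dots,l\}$ after $\log_rk+O(1)$ steps. Hence
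$$-\log\mu_k=\tau\sum_{0\le t\le\log_rk}(\log k-t\log r)+O(\log k)=\frac{\tau\log^2k}{2\log r}+O(\log k).$$
Now use $x_k\le\pi_k^{1/k}$ and $k^{-1}\sum_{j\le k}\log^2j=\log^2k+O(\log k)$. Optimality follows from item 2, with $K$ replaced by $\min(K,1)$. ∎

In the example of item 2, with $r\ge2$ and $n$ large, the $t$th fixed point iterate of [8] keeps exactly the first $l(r^t-1)/(r-1)$ diagonal entries of $X$. It is therefore a best approximation of its rank. In general, then, the growth of the Toeplitz factor cannot be removed by compression.

## 3 SCARE

Fix $K\ge1$, $\beta>0$ and $0\le\gamma<1/2$, and put
$$a=\beta(1-2\gamma).$$
For a shift $\omega\in[0,K]$ write
$$G=\omega I-A_0^T,\qquad S=\tfrac12(G+G^T).$$
At a solution $X$, the derivative of the left side of (1.2) is the closed-loop operator
$$\mathscr L(H)=\bar A_0^TH+H\bar A_0+\sum_{i=1}^{r-1}\bar A_i^TH\bar A_i,\qquad \bar A_i=A_i-B_iR_X^{-1}L_X^T.$$
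The solution is *stabilizing* if all eigenvalues of $\mathscr L$ have negative real part. We use the following conditions.

- **(P1)** $S\succeq I$, the $j$th smallest eigenvalue of $S$ is at least $j^\beta/K$, and $\|S^{-1/2}GS^{-1/2}\|\le K$.
- **(P2)** $R\succeq I/K$, and the matrices $A_iS^{-\gamma}$ $(i\ge1)$, $B_i$ $(i\ge0)$, $S^{-\gamma}QS^{-\gamma}$ and $S^{-\gamma}L$ have norm at most $K$.
- **(P3)** $X$ is a solution of (1.2) with $0\preceq X\preceq KI$.
- **(P4)** $X$ is stabilizing and $\|\mathscr L^{-1}(S^{2\gamma})\|\le K$.

Condition (P1) is the usual parabolic setting. Take a bounded form on a closed subspace of $H^1$ that satisfies Gårding's inequality, on a bounded Lipschitz domain or a torus of dimension $d$. Discretize it by any conforming Galerkin method, in an $L^2$-orthonormal basis. Weyl's law and the min-max principle then give (P1) with $\beta=2/d$ and with $K$ independent of the mesh.

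Every bounded noise operator, such as multiplication by an $L^\infty$ function, is admissible with $\gamma=0$. Condition (P3) bounds the cost. Condition (P4) says that $\mathrm E\int_0^\infty\|S^\gamma x(t)\|^2dt\le K\|x(0)\|^2$ in closed loop. It is needed only for the Galerkin method.

In Sections 3.1 and 3.2, the constants $C,c>0$ and all $o(1)$ terms depend only on $K,\beta,\gamma,r,l$. We write $|v|_S=\|S^{1/2}v\|$ for vectors and $|Y|_\gamma=\|S^{-\gamma}YS^{-\gamma}\|$ for symmetric matrices.

### 3.1 Coarse spaces and ADI spaces

Let $V\subset\mathbb R^n$ have an orthonormal basis $Z$, and put $G_V=Z^TGZ$. For $s\ge0$ and symmetric $Y$, define $\mathscr T_{V,s}Y=ZHZ^T$, where
$$(G_V+sI)H+H(G_V+sI)^T=Z^TYZ.$$
We omit the index $s$ when $s=0$, and the index $V$ when $V=\mathbb R^n$. Then (1.2) reads
$$X=\mathscr T\mathscr N(X),\qquad \mathscr N(Y)=2\omega Y+\sum_{i=1}^{r-1}A_i^TYA_i+Q-L_YR_Y^{-1}L_Y^T.\tag{3.1}$$

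We need two properties of $\mathscr N$. On the convex set
$$\mathcal D=\{Y:\ -(2rK^3)^{-1}I\preceq Y\preceq(K+1)I\}$$
we have $R_Y\succeq I/(2K)$. So by (P2), $\mathscr N$ and its first two derivatives are bounded by $C$ on $\mathcal D$, as maps from the norm $\|\cdot\|$ to the norm $|\cdot|_\gamma$. Also, since $\mathcal R(L)\subset\mathcal R(Q)$,
$$\mathcal R(Y)\subset V\quad\Longrightarrow\quad\mathcal R(\mathscr N(Y))\subset V^+:=V+\sum_{i=1}^{r-1}A_i^TV+\mathcal R(Q).\tag{3.2}$$
Note that $\dim V^+\le r\dim V+l$.

**Definition 3.1.**

1. For an integer $M\ge1$, a *coarse space* $W_M$ is a subspace of dimension at most $2M$ with the following property. For every $f$, both $G^{-1}f$ and $G^{-T}f$ are within distance $KM^{-\beta/2}\|f\|$ of $W_M$ in the norm $|\cdot|_S$.
2. For an integer $q\ge1$, let $\zeta_1,\dots,\zeta_{q^2}$ be the shifts $1,2,4,\dots,2^{q-1}$, each repeated $q$ times. Starting from $u_1$ in a subspace $U$, perform the ADI steps
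$$z_\nu=(G+\zeta_\nu I)^{-1}u_\nu,\qquad u_{\nu+1}=u_\nu-2\zeta_\nu z_\nu\qquad(1\le\nu\le q^2).\tag{3.3}$$
The *ADI space* $\mathcal K_q(U)$ is the span of $U$ and of all the vectors $z_\nu$ so obtained. Its dimension is at most $(1+q^2)\dim U$.

Coarse spaces always exist. Let $E$ be spanned by the first $\min(M,n)$ eigenvectors of $S$, and take $W_M=G^{-1}E+G^{-T}E$. For $f\perp E$ we have
$$|G^{-1}f|_S\le\|S^{-1/2}f\|\le K^{1/2}M^{-\beta/2}\|f\|,$$
and likewise for $G^{-T}$.

The next lemma uses standard arguments. Item 2 is the Céa and Aubin–Nitsche argument [3]. Item 3 compares projection with ADI, as in [1, 6].

**Lemma 3.1.** Assume (P1). Let $Y$ be symmetric and $s\ge0$.

1. $\|\mathscr T_{V,s}Y\|\le C|Y|_\gamma$.
2. If $V\supset W_M$, then $\|(\mathscr T_s-\mathscr T_{V,s})Y\|\le CM^{-a}(1+\log M)|Y|_\gamma$.
3. If $\mathcal R(Y)\subset U$ and $V\supset\mathcal K_q(U)$, then $\|(\mathscr T-\mathscr T_V)Y\|\le Ce^{-cq}|Y|_\gamma$.

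*Proof.* For $\operatorname{Re}z\ge0$ put $F_V(z)=Z(zI+G_V)^{-1}Z^T$ and $F(z)=(zI+G)^{-1}$. By Plancherel's theorem,
$$\mathscr T_{V,s}Y=\frac1{2\pi}\int_{\mathbb R}F_V(s+\mathrm iy)\,Y\,F_V(s+\mathrm iy)^H\,dy.\tag{3.4}$$
If $u=F_V(z)f$, then $u^H(zI+G)u=u^Hf$. Taking real parts gives $|u|_S^2\le|u^Hf|$. Since $|u^HGu|\le K|u|_S^2$, we also get $(1+|z|)\|u\|^2\le C|u^Hf|$. Therefore
$$\|F_V(z)\|\le\frac C{1+|z|},\qquad\|F_V(z)S^{1/2}\|\le\frac C{(1+|z|)^{1/2}}.\tag{3.5}$$
By (F2), $\|F_V(z)S^\gamma\|\le C(1+|z|)^{\gamma-1}$. Inserting this into (3.4) proves item 1.

Suppose that a matrix function $E(z)$ satisfies the two bounds (3.5), and also $\|E(z)\|\le C\delta$ with $0<\delta\le1$. Then (F2) gives
$$\int_{\mathbb R}\frac{\|E(s+\mathrm iy)S^\gamma\|}{(1+|y|)^{1-\gamma}}\,dy\le C\int_{\mathbb R}\min\Big(\delta,\frac1{1+|y|}\Big)^{1-2\gamma}\frac{dy}{1+|y|}\le C\delta^{1-2\gamma}\Big(1+\log\frac1\delta\Big).\tag{3.6}$$

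For item 2, let $e=(F(0)-F_V(0))f$. Then $v^TGe=0$ for all $v\in V$. So for all $w,w'\in W_M$,
$$|e|_S^2=(G^{-1}f-w)^TGe,\qquad\|e\|^2=(G^{-T}e-w')^TGe.$$
The first identity gives $|e|_S\le K^2M^{-\beta/2}\|f\|$. The second then gives $\|e\|\le K^4M^{-\beta}\|f\|$. Moreover,
$$F(z)-F_V(z)=(I-zF_V(z))\,(F(0)-F_V(0))\,(I-zF(z)),$$
so $\|F(z)-F_V(z)\|\le CM^{-\beta}$. In (3.4) write
$$FYF^H-F_VYF_V^H=(F-F_V)YF^H+F_VY(F-F_V)^H,$$
and apply (3.6) with $\delta=M^{-\beta}$.

For item 3, put
$$\phi_\nu(\lambda)=\prod_{j\le\nu}\frac{\lambda-\zeta_j}{\lambda+\zeta_j},\qquad\phi=\phi_{q^2},\qquad N_\nu=(G+\zeta_\nu I)^{-1}\phi_{\nu-1}(G).$$
Repeated use of the identity
$$(G+\zeta I)H(G+\zeta I)^T-(G-\zeta I)H(G-\zeta I)^T=2\zeta(GH+HG^T)$$
yields
$$\mathscr TY=\sum_\nu2\zeta_\nu N_\nu YN_\nu^T+\phi(G)(\mathscr TY)\phi(G)^T.\tag{3.7}$$
The same formula holds for the projected equation. All vectors in (3.3) lie in $V$, so their coordinates satisfy (3.3) with $G_V$ in place of $G$. Hence the sums in the two formulas agree, and only the two remainders have to be estimated.

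The numerical ranges of $G$ and $G_V$ lie in the set $\{\operatorname{Re}\lambda\ge1,\ |\lambda|\le K\operatorname{Re}\lambda\}$. There each factor of $\phi$ has modulus at most one. If $|\lambda|\le2^q$, some shift satisfies $\zeta\le|\lambda|\le2\zeta$, and then
$$\Big|\frac{\lambda-\zeta}{\lambda+\zeta}\Big|^2=1-\frac{4\zeta\operatorname{Re}\lambda}{|\lambda+\zeta|^2}\le1-\frac8{9K}.$$
This shift occurs $q$ times. If $|\lambda|>2^q$, then $|z+\lambda|\ge2^q/K$. So in both cases $|\phi(\lambda)/(z+\lambda)|\le Ce^{-cq}$.

By (F3), the function $E(z)=Z\phi(G_V)Z^TF_V(z)$ has norm at most $Ce^{-cq}$. It also satisfies (3.5), because $\|\phi(G_V)\|\le1$. The projected remainder equals $\frac1{2\pi}\int E(\mathrm iy)YE(\mathrm iy)^Hdy$. By (3.6) its norm is at most $Ce^{-cq}|Y|_\gamma$, with a smaller $c$. The case $V=\mathbb R^n$ bounds the remainder in (3.7). ∎

### 3.2 Singular value decay and the Galerkin method

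Put
$$M_j=(j!)^2,\qquad p_j=\lceil(j+1)\log^2(j+2)\rceil,$$
and define nested spaces by $V_0=\{0\}$ and
$$V_{j+1}=V_j+W_{M_j}+\sum_{i=0}^j\mathcal K_{(j-i+1)p_j}(V_i^+).\tag{3.8}$$
The older spaces are small but carry the large components of $X$, so they receive more ADI steps. The spaces do not depend on $B_i$, $R$ or $L$.

**Theorem 3.1 (Singular value decay for SCAREs).** Assume (P1)–(P3), and let $e_t=\|X-\mathscr T_{V_t}\mathscr N(X)\|$.

1. $\dim V_t\le k_t:=\big(27(l+r)p_t^2\big)^t=\exp\big((2+o(1))\,t\log t\big)$. Given the coarse spaces, at most $k_t$ shifted linear systems are solved to build $V_t$.
2. $e_t\le\exp\big(-(a-o(1))\,t^2\log t\big)$.
3. The bound (1.3) holds. Moreover, as $\varepsilon\to0$,
$$\operatorname{rank}_\varepsilon(X)\le\exp\sqrt{\Big(\frac2a+o(1)\Big)\log\frac1\varepsilon\,\log\log\frac1\varepsilon}.\tag{3.9}$$

*Proof.* For item 1, fix $t\ge1$ and put $b=27(l+r)p_t^2$. We show by induction on $j\le t$ that at most $b^j$ vectors are generated to build $V_j$. For $j<t$ we have $M_j\le b^j$. So the count for $V_{j+1}$ is at most
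$$3b^j+2(l+r)p_t^2\sum_{i=0}^j(j-i+1)^2b^i\le\big(3+24(l+r)p_t^2\big)b^j\le b^{j+1}.$$
Here we used $\sum_{\nu\ge0}(\nu+1)^22^{-\nu}=12$.

For item 2, let $X_j=P_{V_j}XP_{V_j}\in\mathcal D$. Since $\mathscr T_{V_j}\mathscr N(X)$ is symmetric with range in $V_j$, we have $\|X-X_j\|\le2e_j$. Decompose
$$\mathscr N(X)=\sum_{i=0}^jY_i+\big(\mathscr N(X)-\mathscr N(X_j)\big),\qquad Y_0=\mathscr N(0),\quad Y_i=\mathscr N(X_i)-\mathscr N(X_{i-1}).$$
By (3.2), $\mathcal R(Y_i)\subset V_i^+$. Since $X_i-X_{i-1}=P_{V_i}(X-X_{i-1})P_{V_i}$, we have $|Y_i|_\gamma\le Ce_{i-1}$, where $e_{-1}:=1$. Likewise $|\mathscr N(X)-\mathscr N(X_j)|_\gamma\le Ce_j$.

By (3.1), $e_{j+1}=\|(\mathscr T-\mathscr T_{V_{j+1}})\mathscr N(X)\|$. Apply item 3 of Lemma 3.1 to each $Y_i$, and item 2 to the last term. This gives
$$e_{j+1}\le C\theta_je_j+C\sum_{i=0}^j\exp\big(-c(j-i+1)p_j\big)\,e_{i-1},\qquad\theta_j=M_j^{-a}(1+\log M_j).\tag{3.10}$$

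Fix $0<a'<a$. Let $f(j)=a'j^2\log j$ for $j\ge1$, and $f(0)=f(-1)=0$. The increments $\Delta_j=f(j+1)-f(j)$ are nondecreasing, and
$$\Delta_j=(2a'+o(1))\,j\log j,\qquad\log\theta_j=-(2a+o(1))\,j\log j.$$
Thus $\theta_j\exp(\Delta_j)\to0$ and $\Delta_j=o(p_j)$. Also $f(j+1)-f(i-1)\le2(j-i+1)\Delta_j$. With $u_j=e_j\exp f(j)$, inequality (3.10) gives
$$u_{j+1}\le C\Big(\theta_j\exp(\Delta_j)+\sum_{\nu\ge1}\exp\big(-\nu(cp_j-2\Delta_j)\big)\Big)\max_{i\le j}u_i .$$
The factor in front of the maximum tends to zero. Also, $e_j\le C$ for all $j$ by item 1 of Lemma 3.1. Hence $u_j$ is bounded by a constant depending only on $a'$ and $K,\beta,\gamma,r,l$. As $a'<a$ was arbitrary, item 2 follows.

For item 3, choose $t$ with $k_t<k\le k_{t+1}$. Then $\sigma_k(X)\le e_t$ and $\log k=(2+o(1))t\log t$. Therefore
$$t^2\log t=(1+o(1))\frac{\log^2k}{4\log\log k},$$
which proves (1.3).

Given $\varepsilon$, item 2 provides $t$ with $e_t\le\varepsilon$ and $t^2\log t=(1/a+o(1))\log(1/\varepsilon)$. Then $\log t=(\frac12+o(1))\log\log(1/\varepsilon)$. Now (3.9) follows from $(\log k_t)^2=(4+o(1))t^2\log^2t$. ∎

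The approximation in Theorem 3.1 is defined through the unknown $X$. It can be replaced by the solution of a small SCARE. Let $Z_t$ be an orthonormal basis of $V_t$. The *projected SCARE* is (1.2) with the coefficients
$$Z_t^TA_iZ_t,\qquad Z_t^TB_i,\qquad Z_t^TQZ_t,\qquad Z_t^TL,\qquad R.$$

**Theorem 3.2 (Convergence of the Galerkin method).** Assume (P1)–(P4). There is $t_0$, depending only on $K,\beta,\gamma,r,l$, such that for $t\ge t_0$ the projected SCARE has a stabilizing solution $H_t\succeq0$ with
$$\|X-Z_tH_tZ_t^T\|\le Ce_t.$$
In particular, given the coarse spaces, accuracy $\varepsilon$ is reached with both the number of shifted linear systems and the order of the projected SCARE bounded by the right side of (3.9).

*Proof.* Let $s\ge0$. By (F4), the map $(2s-\mathscr L)^{-1}=\int_0^\infty e^{-2s\tau}e^{\tau\mathscr L}d\tau$ preserves the order $\preceq$. If $|Y|_\gamma\le1$, then $-S^{2\gamma}\preceq Y\preceq S^{2\gamma}$, so (P4) gives $\|(2s-\mathscr L)^{-1}Y\|\le K$.

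We have $\mathscr T_s^{-1}=2s-\mathscr L+\mathscr N'(X)$. Hence the operator $\mathscr J_s=I-\mathscr T_s\mathscr N'(X)$ has the inverse
$$\mathscr J_s^{-1}=I+(2s-\mathscr L)^{-1}\mathscr N'(X),$$
whose norm is at most a constant $C_1$, uniformly in $s$. By items 1 and 2 of Lemma 3.1, we can choose $t_0$ and $\varrho>0$ such that the ball $\|Y-X\|\le\varrho$ lies in $\mathcal D$, and on this ball
$$\|\mathscr T_{V_t,s}\mathscr N'(Y)-\mathscr T_s\mathscr N'(X)\|\le\frac1{2C_1}\qquad(t\ge t_0,\ s\ge0).\tag{3.11}$$

The map
$$Y\mapsto Y-\mathscr J_0^{-1}\big(Y-\mathscr T_{V_t}\mathscr N(Y)\big)$$
therefore has Lipschitz constant at most $1/2$ on the ball. It moves $X$ by at most $C_1e_t$, which is at most $\varrho/2$ after $t_0$ is increased. So it has a fixed point $Y$ with $\|Y-X\|\le2C_1e_t$. The equation $Y=\mathscr T_{V_t}\mathscr N(Y)$ says exactly that $Y=Z_tH_tZ_t^T$, where $H_t$ solves the projected SCARE.

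Suppose that $H_t$ is not stabilizing. By (F4), its closed-loop operator has a real eigenvalue $2s\ge0$, with a symmetric eigenvector $H$. Then $Z_tHZ_t^T$ lies in the kernel of $I-\mathscr T_{V_t,s}\mathscr N'(Y)$. This operator is invertible by (3.11), a contradiction.

Finally, $H_t$ solves its stable closed-loop Lyapunov equation with a positive semi-definite cost matrix, so $H_t\succeq0$. ∎

### 3.3 Sharpness for the stochastic heat equation

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with normalized measure, and let $S=I-\Delta$ on the real space $L^2(\mathbb T^d)$. Let $g$ be a continuous real function with $\|g\|_\infty\le1$, identified with its multiplication operator. Consider
$$dx=-Sx\,dt+g\,S^\gamma x\,dw,$$
with the mean of $x$ as the only output. For $\gamma=0$ this is a damped heat equation with multiplicative noise.

Define
$$\mathscr S(Y)=\int_0^\infty S^\gamma e^{-tS}\,Y\,e^{-tS}S^\gamma\,dt.$$
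This map preserves the order, and $\mathscr S(I)=\frac12S^{2\gamma-1}$. So its norm is at most $1/2$. With $\mathbf 1$ the constant function, the SCARE becomes
$$X_g=\mathscr S(gX_gg)+\tfrac12\mathbf 1\mathbf 1^T.\tag{3.12}$$
By contraction, (3.12) has a unique solution. It satisfies $0\preceq X_g\preceq I$ and depends continuously on $g$.

The *degree* of a trigonometric polynomial is the largest Euclidean length of its frequencies. Let $P_\nu$ project onto the polynomials of degree at most $\nu$. The Galerkin discretization replaces $\mathscr S$ in (3.12) by $P_\nu\mathscr S(\cdot)P_\nu$. Call its solution $X_{g,\nu}$.

The discretized equation is a SCARE with $r=2$, $l=1$, $B_i=0$, $L=0$ and $R=1$. It satisfies (P1)–(P4) with $\omega=0$, $\beta=2/d$ and a constant $K$ depending only on $d$. For (P4), the same contraction gives a solution $0\prec H\preceq I$ of $\mathscr L(H)=-S^{2\gamma}$.

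The Cauchy–Schwarz inequality gives $\|(I-P_\nu)\mathscr S(Y)\|\le\frac12\nu^{2\gamma-1}\|Y\|$. Hence $X_{g,\nu}\to X_g$ in norm, and (1.3) holds for $X_g$ with $a=2(1-2\gamma)/d$.

**Lemma 3.2 (Spectral filters).** Let $\lambda_0>0$, let $p$ be a real polynomial, and put
$$\psi(\lambda)=\frac{\lambda_0}{\lambda+\lambda_0}\,p\Big(\frac{\lambda-\lambda_0}{\lambda+\lambda_0}\Big).$$
Then, with a constant $C_\gamma$ depending only on $\gamma$,
$$\psi(S)\,g\,X_g\,g\,\psi(S)\preceq C_\gamma\,\lambda_0^{1-2\gamma}\max_{|z|=1}|p(z)|^2\,X_g.$$

*Proof.* The function $\lambda^{-\gamma}\psi(\lambda)$ is analytic in the right half-plane. At a point with imaginary part $y$, its modulus is at most
$$|y|^{-\gamma}\lambda_0(y^2+\lambda_0^2)^{-1/2}\max_{|z|=1}|p(z)|.$$
This is square integrable because $\gamma<1/2$. By the Paley–Wiener theorem, the function is the Laplace transform of some $u\in L^2(0,\infty)$ with $\|u\|^2\le C_\gamma\lambda_0^{1-2\gamma}\max_{|z|=1}|p(z)|^2$.

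Thus $\psi(S)=\int_0^\infty u(t)S^\gamma e^{-tS}dt$. By the Cauchy–Schwarz inequality, $\psi(S)Y\psi(S)\preceq\|u\|^2\mathscr S(Y)$ for every $Y\succeq0$. Take $Y=gX_gg$ and use (3.12). ∎

**Theorem 3.3 (Sharpness).** Let $d\ge1$, $0\le\gamma<1/2$ and $a=2(1-2\gamma)/d$.

1. Fix a real trigonometric polynomial $g_0$ with $\|g_0\|_\infty<1$. For every large $k$ there is a real trigonometric polynomial $g$ with $\|g-g_0\|_\infty\le2/\log k$ and
$$\sigma_k(X_g)\ge\exp\Big(-\Big(\frac a4+o(1)\Big)\frac{\log^2k}{\log\log k}\Big).$$
The same holds for $X_{g,\nu}$ when $\nu$ is large enough. Hence the constants in (1.3) and (3.9) are optimal for $\beta=2/d$.
2. For all $g$ in a dense $G_\delta$ subset of the closed unit ball of $C(\mathbb T^d)$,
$$\liminf_{k\to\infty}\frac{\log\log k}{\log^2k}\,\log\frac1{\sigma_k(X_g)}=\frac a4.$$

We apply Lemma 3.2 repeatedly. Multiplication by $g$ creates many frequencies, and a filter selects one of them by its scale and by its position within that scale. This gives about $\log^2k$ choices per step. After a short run of such steps, two more steps remove the high frequencies and leave a low-frequency label that records the choices.

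*Proof.* We prove item 1 in five steps. Throughout, $k$ is large in terms of $d,\gamma,g_0$.

*Step 1: the coefficient $g$.* Put
$$\ell=\log k,\qquad h=\lceil\log\ell\rceil,\qquad q=\lfloor\ell/h^5\rfloor,\qquad\eta=2^{-h^3},\qquad D=\eta^{-4},$$
$$J=q^{2h},\qquad\rho=\lceil J^{1/d}\rceil,\qquad\Lambda=5dh^3\rho,\qquad N=\lceil\ell/\log J\rceil.$$
Then
$$\log J=(2+o(1))h^2,\qquad\log\Lambda=(1+o(1))\frac{\log J}d.\tag{3.13}$$
Let $\mathcal H_i$ be the space of real trigonometric polynomials with frequencies in $[-\Lambda^i,\Lambda^i]^d$. Let $\Pi_i$ be the projection onto it, and let $s_i=\lceil\log_D\Lambda^i\rceil$.

There are $N$ rounds. A *word* of round $i$ is a tuple $w=(\varphi_1,\dots,\varphi_h)$ in which each $\varphi_j$ has the form $bD^s$, with integers
$$q\le b<2q,\qquad s_i+(j-1)q<s\le s_i+jq.$$
Each round has $J$ words. Assign to them distinct vectors $\tau_w\in3\Lambda^{i-1}\{1,\dots,\rho\}^d$, and put
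$$\chi_w(\xi)=\prod_{j=1}^h\cos(\varphi_j\xi_1),\qquad t_w(\xi)=\cos(\tau_w\cdot\xi).$$
Round $i$ also has one special frequency and an envelope for it:
$$\Phi_i=\big(2q+(i\bmod q)\big)D^{s_i+hq+1},\qquad f_{\Phi_i}=1+\frac1J\sum_{w\text{ of round }i}t_w\chi_w.$$
The $\Phi_i$ are distinct, because $s_i=s_{i'}$ forces $|i-i'|<4h^3<q$.

Let $\Gamma$ consist of all entries of all words, together with all $\Phi_i$. Put $f_\varphi=1$ when $\varphi$ is an entry of a word, and define
$$g=g_0+\ell^{-3}\sum_{\varphi\in\Gamma}f_\varphi\cos(\varphi\xi_1).$$
We have $|\Gamma|\le q(s_N+hq)+N\le\ell^2$ and $\|f_\varphi\|_\infty\le2$. So $\|g-g_0\|_\infty\le2/\ell$ and $\|g\|_\infty\le1$. Distinct elements of $\Gamma$ satisfy
$$|\varphi-\varphi'|\ge\frac{\max(\varphi,\varphi')}{3q}.\tag{3.14}$$
Call a trigonometric polynomial *slow for $\varphi$* if its degree is at most $\eta^2\varphi$. If $\varphi=bD^s$ with $b\ge q$, any polynomial of degree $O(hqD^{s-1})$ is slow for $\varphi$. In particular, $g_0$ and $f_\varphi$ are slow for $\varphi$.

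*Step 2: the filters.* For $\varphi\in\Gamma$, let $\psi_\varphi$ be the filter of Lemma 3.2 with
$$\lambda_0=\varphi^2,\qquad p(z)=\Big(\frac{T_{24q+1}(z)}{(24q+1)z}\Big)^{h^3},$$
where $T_j$ is the Chebyshev polynomial. Then $p(0)=1$ and $|p|\le1$ on $[-1,1]$. Moreover, $|p(z)|\le\eta$ for real $z$ with $1/(12q)\le|z|\le1$, and $|p|\le3^{25qh^3}$ on the unit circle. We claim that, for $v$ slow for $\varphi$,
$$\big\|\psi_\varphi(S)\,gv-\tfrac12\ell^{-3}f_\varphi\cos(\varphi\xi_1)\,v\big\|\le3\eta\|v\|.\tag{3.15}$$

To see this, let $\lambda$ be the eigenvalue of $S$ at a frequency of $f_{\varphi'}\cos(\varphi'\xi_1)v$. The term $g_0v$ is included as the case $\varphi'=0$. Then $|\sqrt\lambda-\varphi'|\le3\eta^2\max(\varphi,\varphi')$. Put $z=(\lambda-\varphi^2)/(\lambda+\varphi^2)$.

If $\varphi'\ne\varphi$, then (3.14) gives
$$|z|\ge\frac{|\sqrt\lambda-\varphi|}{\sqrt\lambda+\varphi}\ge\frac1{12q},$$
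so $|\psi_\varphi(\lambda)|\le\eta$. These terms of $gv$ add up to a function of norm at most $2\|v\|$.

If $\varphi'=\varphi$, then $z=O(\eta^2)$. The polynomial $\frac12(1-z)p(z)$ has degree at most $\ell$ and is bounded by one on $[-1,1]$. Markov's inequality gives $|\psi_\varphi(\lambda)-\frac12|=O(\ell^2\eta^2)\le\eta$. This proves (3.15).

We also use the low-pass filter
$$\omega_i(\lambda)=(1+\lambda/\Lambda^{2i})^{-h^3},$$
which corresponds to $\lambda_0=\Lambda^{2i}$ and $p(z)=((1-z)/2)^{h^3-1}$. It is at most $\eta$ at all frequencies outside $\mathcal H_i$. It is at least $1/e$ for $\lambda\le\Lambda^{2i}/h^3$.

For a word $w$ of round $i$, define
$$\mathscr K_w=\omega_i(S)\,g\;\psi_{\Phi_i}(S)\,g\;\psi_{\varphi_h}(S)\,g\cdots\psi_{\varphi_1}(S)\,g.$$
Every factor has norm at most one, and
$$\|(I-\Pi_i)\mathscr K_w\|\le\eta.\tag{3.16}$$
The frequencies selected in round $i$ are at most $3q\Lambda^iD^{hq+2}=\Lambda^ie^{O(\ell/h)}$. So $h+2$ applications of Lemma 3.2 give
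$$\mathscr K_wX_g\mathscr K_w^T\preceq\Theta_i^{h+2}X_g,\qquad\Theta_i=\Lambda^{2i(1-2\gamma)}e^{O(\ell/h)}.\tag{3.17}$$

*Step 3: the action of one round.* Let $v\in\mathcal H_{i-1}$. Each product $v\prod_{j'<j}\cos(\varphi_{j'}\xi_1)$ is slow for $\varphi_j$. Both $\chi_wv$ and $u=f_{\Phi_i}\chi_wv$ are slow for $\Phi_i$. By (3.15), the first $h+1$ steps of $\mathscr K_w$ send $v$ to
$$(\tfrac12\ell^{-3})^{h+1}\cos(\Phi_i\xi_1)\,u,$$
with an error of at most $3(h+1)\eta\|v\|$.

In the last step we may insert $\Pi_i$, at the price of a further error $\eta\|v\|$. By (3.14), every term of $g$ other than the one belonging to $\Phi_i$ produces frequencies of length at least $\Phi_i/(4q)$. These are removed by $\Pi_i$. Thus
$$\Pi_i\big(g\cos(\Phi_i\xi_1)u\big)=\tfrac12\ell^{-3}\,\Pi_i\big(f_{\Phi_i}^2\chi_wv\big).$$

Expand $f_{\Phi_i}^2\chi_wv$. Each term is a product of one, two or three functions $\chi_{w'}$, times a polynomial in $\mathcal H_i$. The frequencies of the product of the $\chi$'s are multiples of $D^{s_i+1}>2\Lambda^i$. So $\Pi_i$ replaces this product by its mean.

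Each such frequency has the form $\sum_sc_sD^s$. Here $c_s$ is a signed sum of at most three integers from $[q,2q)$, so $|c_s|<D$. The frequency therefore vanishes only if every $c_s$ does. A signed sum of one or three such integers is never zero, and two of them cancel only if they are equal.

Consequently, products of one or three $\chi$'s have mean zero. The mean of $\chi_w\chi_{w'}$ is $2^{-h}$ if $w=w'$ and zero otherwise. We obtain
$$\|\mathscr K_wv-\kappa\,\omega_i(S)(t_wv)\|\le3(h+2)\eta\|v\|,\qquad\kappa=\frac{2^{1-h}}J\big(\tfrac12\ell^{-3}\big)^{h+2}=e^{-O(h^2)}.\tag{3.18}$$

The frequency boxes $\pm\tau_w+[-\Lambda^{i-1},\Lambda^{i-1}]^d$ are pairwise disjoint. On them, $\lambda\le17d\rho^2\Lambda^{2i-2}\le\Lambda^{2i}/h^3$. Hence the spaces $\omega_i(S)(t_w\mathcal H_{i-1})$ are mutually orthogonal, and
$$\|\omega_i(S)(t_wv)\|\ge\frac{\|v\|}{e\sqrt2}.\tag{3.19}$$

*Step 4: induction over the rounds.* We construct subspaces $E_i$ and numbers $b_i>0$ such that
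$$\dim E_i=J^i,\qquad X_g\succeq b_iP_{E_i},\qquad\|(I-\Pi_i)v\|\le\sqrt\eta\,\|v\|\quad(v\in E_i).\tag{3.20}$$
By (3.12), we can start with $E_0=\operatorname{span}\{\mathbf 1\}$ and $b_0=1/2$.

Given $E_{i-1}$, define an operator on the orthogonal sum of $J$ copies of $E_{i-1}$ by
$$\mathbf K\mathbf v=\sum_w\mathscr K_wv_w,\qquad\mathbf v=(v_w)_w.$$
By (3.18) and (3.20), $\mathscr K_wv_w$ is within $2\sqrt\eta\|v_w\|$ of $\kappa\,\omega_i(S)(t_w\Pi_{i-1}v_w)$. The latter vectors are mutually orthogonal. By (3.19), each has norm at least $\kappa\|v_w\|/4$. Since $\sqrt{J\eta}/\kappa\to0$,
$$\|\mathbf K\mathbf v\|\ge\Big(\frac\kappa4-2\sqrt{J\eta}\Big)\|\mathbf v\|\ge\frac\kappa5\|\mathbf v\|.$$
So $E_i=\mathcal R(\mathbf K)$ has dimension $J^i$. By (3.16),
$$\|(I-\Pi_i)\mathbf K\mathbf v\|\le\eta\sqrt J\,\|\mathbf v\|\le\sqrt\eta\,\|\mathbf K\mathbf v\|.$$
In particular, the errors do not accumulate from round to round. Finally, (3.17) gives
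$$J\Theta_i^{h+2}X_g\succeq b_{i-1}\sum_w\mathscr K_wP_{E_{i-1}}\mathscr K_w^T=b_{i-1}\mathbf K\mathbf K^T\succeq b_{i-1}\frac{\kappa^2}{25}P_{E_i}.$$
This proves (3.20) with $b_i=b_{i-1}\kappa^2/(25J\Theta_i^{h+2})$.

*Step 5: the estimate.* Since $J^N\ge k$, we have $\sigma_k(X_g)\ge b_N$. By (3.13),
$$\begin{aligned}
\log\frac1{b_N}&\le2(1-2\gamma)(h+2)\log\Lambda\sum_{i=1}^Ni+O(N\ell)\\
&=(1+o(1))\frac{(1-2\gamma)\,h\,\ell^2}{d\log J}+O\Big(\frac{\ell^2}{h^2}\Big)
=\Big(\frac a4+o(1)\Big)\frac{\ell^2}{\log\ell}.
\end{aligned}$$
The assertion for $X_{g,\nu}$ follows from norm convergence. This completes item 1.

For item 2, let $\mathcal U_j$, for $j\ge3$, be the set of $g$ in the unit ball such that, for some $k\ge j$,
$$\sigma_k(X_g)>\exp\Big(-\Big(\frac a4+\frac1j\Big)\frac{\log^2k}{\log\log k}\Big).$$
It is open because $X_g$ is continuous in $g$, and it is dense by item 1. By Baire's theorem, $\bigcap_j\mathcal U_j$ is a dense $G_\delta$ set. On it the lower limit is at most $a/4$. It is at least $a/4$ by (1.3). ∎

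The absence of control in this example is inessential. For any uniformly bounded $B_i$, with $R=I$ and $L=0$, the matrix $X=X_{g,\nu}$ solves (1.2) with $Q=\mathbf 1\mathbf 1^T+L_XR_X^{-1}L_X^T$. This weight has rank at most $m+1$, and (P1)–(P3) still hold uniformly.

The restriction on the order of the noise cannot be dropped.

**Theorem 3.4 (Critical noise).** Let $\gamma=1/2$. For every $k$, one of the discretized equations above satisfies (P1)–(P4), with $K$ depending only on $d$, and has $\sigma_k(X_{g,\nu})\ge1/(10k^2)$.

*Proof.* The verification of (P1)–(P4) remains valid for $\gamma=1/2$. Take
$$g=\frac1k\sum_{j=1}^k\cos(100^j\xi_1),\qquad\nu\ge100^k.$$
Then $X_{g,\nu}\succeq\frac12\mathscr S(g\mathbf 1\mathbf 1^Tg)$. In the orthonormal system $\sqrt2\cos(100^j\xi_1)$, the right side has the matrix
$$\frac1{4k^2}\left[\frac{\sqrt{\lambda_i\lambda_j}}{\lambda_i+\lambda_j}\right]_{i,j=1}^k,\qquad\lambda_j=1+100^{2j}.$$
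The bracketed matrix has diagonal entries $1/2$ and off-diagonal row sums below $0.03$. Gershgorin's theorem finishes the proof. ∎

## 4 Concluding Remarks

For second-order parabolic problems with bounded noise and a fixed number of outputs, under (P1)–(P3), noise raises the worst-case numerical rank from a power of $\log(1/\varepsilon)$ to
$$\exp\sqrt{(d+o(1))\log(1/\varepsilon)\log\log(1/\varepsilon)}.$$
This rank is independent of the mesh and smaller than every power of $1/\varepsilon$. It justifies low-rank approximation without any rank or commutator condition on the noise. Under (P4), the Galerkin method on the spaces (3.8) attains it. By Theorem 3.3, no method that returns a low-rank matrix can improve the leading constant over the whole class.

The results are asymptotic, and the $o(1)$ terms decay slowly, so the schedule in (3.8) is not tuned for moderate tolerances. Unbounded input operators, as in boundary control, are not covered. It remains open to find the sharp law for noise coefficients of prescribed smoothness, and to decide whether a truncated version of the method of [9] attains (3.9).
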